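\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\KL}{KL}
\newcommand{\er}{\operatorname{er}}
\newcommand{\eer}{\widehat{\er}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}

\title{A Short Proof of the PAC-Bayesian Bound for Lifelong Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalization bound of Pentina and Lampert is the starting point of the
PAC-Bayesian theory of \emph{lifelong learning}. Existing proofs derive one
inequality for the task environment and another for the data within the tasks.
They then need a further argument to combine these two dependent results.

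In this work we prove the bound in one pass. We write the difference of its two
sides exactly as an expectation of logarithms and apply $\log x\le x-1$, after
which linearity of expectation combines the two levels. The only other tools
are Hoeffding's lemma and one use of Markov's inequality. The proof gives the
original constants, also for unequal sample sizes. We further show that the
bound implies Hoeffding's lemma at the scale used within the tasks.
\end{abstract}

\section{Introduction}
A learner that has solved several related problems should find the next one
easier. \citet{PL} turned this expectation into a guarantee. Their theorem
bounds the loss on a future task by the training loss on past tasks plus two
complexity terms, one for what is learned across tasks and one for what is
learned within them.

The two terms account for two sources of error, which are dependent because
they involve the same training sets. This raises a question about the proof:
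\emph{does each source need a PAC-Bayesian inequality of its own?} In
Section~\ref{sec:bound} we show that it does not. Once two elementary moment
estimates are in place, the theorem follows from a three-line computation.

\paragraph{Lifelong Learning.}
The model of tasks drawn at random from an environment is due to
\citet{Baxter}. Within it, \citet{PL} first establish a general PAC-Bayesian
lemma for sums of independent variables. They apply it at each of the two
levels and join the results by a union bound. \citet{AM} use the same two-step
scheme to obtain a different bound.

The closest later proofs are those of \citet{Rothfuss} and \citet{Rezazadeh},
both presented for equal sample sizes. They already avoid the union bound. Each
applies the change of measure inequality at both levels and then treats the two
resulting moment generating functions together by Markov's inequality. This
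leaves the expectation of a product of powers of dependent variables to be
estimated; see \citet[Theorem~3.1]{Rezazadeh}. One-step derivations are known
for information-theoretic bounds \citep{HD,Wen}, but those bounds have
different complexity terms.

\paragraph{The PAC-Bayesian framework.}
A PAC-Bayesian bound \citep{McAllester} holds simultaneously for all
distributions over a set of predictors. Each distribution is charged its
Kullback-Leibler divergence $\KL(\rho\|\pi)=\E_\rho\log\frac{d\rho}{d\pi}$ from
a fixed distribution $\pi$, where the divergence is infinite if there is no
density. The usual proof \citep[see][]{Alquier} passes through the change of
measure inequality $\E_\rho f\le\KL(\rho\|\pi)+\log\E_\pi e^f$. With two levels
it produces two logarithms with different coefficients, and exponentiating
their sum gives the product mentioned above.

We use $\log x\le x-1$ instead, as in the classical proof that $\KL\ge0$
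\citep{Gallager}. The two levels then meet in a weighted \emph{sum}, whose mean
is unaffected by their dependence. Averaging dependent nonnegative variables of
mean at most one is a known device. It is how e-values are merged \citep{VW},
and our weights are those of the transitivity rule for exponential stochastic
inequalities \citep[Proposition~10]{MGG}.

The original proof is not long, and our two moment estimates are the ones that
underlie it. The simplification lies in the passage from these estimates to the
theorem. We need no general PAC-Bayesian lemma, no variational formula or chain
rule for $\KL$, no union bound, and no estimate for a product of dependent
variables.

\section{PAC-Bayesian Lifelong Learning in One Pass}\label{sec:bound}
We work in the setting of \citet{PL}. Fix a set $H$ of hypotheses
$h:\mathcal X\to\mathcal Y$ and a loss
$\ell:\mathcal Y\times\mathcal Y\to[0,1]$. A task $t$ specifies a distribution
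$D_t$ on $\mathcal X\times\mathcal Y$ and a sample size $m_t\ge1$. Its training
set $S_t$ consists of $m_t$ independent draws from $D_t$. Tasks are drawn from
an unknown environment, and $(t_1,S_1),\dots,(t_n,S_n)$ are independent copies
of $(t,S_t)$. We abbreviate the subscript $t_i$ to $i$, write
$S_i=\{(x_{ij},y_{ij})\}_{j=1}^{m_i}$, and put
\[
\er_t(h)=\E_{(x,y)\sim D_t}\ell(h(x),y),\qquad
\eer_i(h)=\frac1{m_i}\sum_{j=1}^{m_i}\ell(h(x_{ij}),y_{ij}).
\]
For a distribution $Q$ on $H$, the averages of these quantities over $h\sim Q$
are denoted by $\er_t(Q)$ and $\eer_i(Q)$.

An arbitrary fixed algorithm maps a training set $S$ and a prior $P$ on $H$ to
a posterior $Q(S,P)$ on $H$. We write $Q_i=Q(S_i,P)$, and
$R(P)=\E_{(t,S_t)}\er_t(Q(S_t,P))$ for the expected loss of using the prior $P$
on a new task. A \emph{hyperposterior} is any distribution $\cQ$ over priors.
Its \emph{transfer risk} and \emph{empirical multi-task risk} are
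\[
\er(\cQ)=\E_{P\sim\cQ}R(P),\qquad
\eer(\cQ)=\E_{P\sim\cQ}\frac1n\sum_{i=1}^n\eer_i(Q_i).
\]
The \emph{hyperprior} $\cP$ is a distribution over priors that is fixed in
advance. As usual, all maps are assumed to be jointly measurable. The symbol
$\E$ without a subscript refers to the observed tasks and their training sets.

\begin{theorem}[\citealp{PL}]\label{thm}
Let $\delta>0$. With probability at least $1-\delta$, every hyperposterior
$\cQ$ satisfies
\begin{align}
\er(\cQ)\le\eer(\cQ)
&+\frac1{\sqrt n}\Big(\KL(\cQ\|\cP)+\frac18+\log\frac2\delta\Big)\notag\\
&+\frac1{n\sqrt{\bar m}}\Big(\KL\big((\cQ,Q^n)\,\|\,(\cP,P^n)\big)
+\frac n8+\log\frac2\delta\Big).\label{eq:main}
\end{align}
Here $\bar m=n/\sum_i m_i^{-1}$. The distribution $(\cQ,Q^n)$ is the law of
$(P,h_1,\dots,h_n)$ when $P\sim\cQ$ and, given $P$, the $h_i\sim Q_i$ are
independent. The distribution $(\cP,P^n)$ is defined in the same way with
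$P\sim\cP$ and $h_i\sim P$.
\end{theorem}

\begin{proof}
We use Hoeffding's lemma in the following form. Its standard proof is recalled
in Appendix~\ref{app}.

\begin{lemma}[\citealp{Hoeffding}]\label{lem}
If $X_1,\dots,X_l$ are independent and $X_k\in[0,c_k]$, then
\[
\E\exp\Big(\sum\nolimits_k(\E X_k-X_k)-\frac18\sum\nolimits_kc_k^2\Big)\le1.
\]
\end{lemma}

For a fixed tuple $(P,h_1,\dots,h_n)$ define
\[
U=\exp\Big(\frac1{\sqrt n}\sum_{i=1}^n\big(R(P)-\er_i(Q_i)\big)-\frac18\Big),
\qquad
V=\exp\Big(\sqrt{\bar m}\sum_{i=1}^n\big(\er_i(h_i)-\eer_i(h_i)\big)-\frac n8\Big).
\]
The lemma applied to the variables $\er_i(Q_i)/\sqrt n$ gives $\E U\le1$.
Applied conditionally on the tasks to the variables
$\frac{\sqrt{\bar m}}{m_i}\ell(h_i(x_{ij}),y_{ij})$, it gives $\E V\le1$,
because $\sum_{i,j}\bar m/m_i^2=n$.

Let $a=1/\sqrt n$ and $b=1/(n\sqrt{\bar m})$ be the two coefficients in
\eqref{eq:main}, and put
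\[
Z=\E_\pi\frac{aU+bV}{a+b},\qquad\text{where }\pi=(\cP,P^n).
\]
Since $\pi$ is fixed, $\E Z\le\E_\pi\E(U+V)\le2$. By Markov's inequality,
$Z\le2/\delta$ with probability at least $1-\delta$.

On this event take any $\cQ$ and write $\rho=(\cQ,Q^n)$. We may assume that
both divergences in \eqref{eq:main} are finite. Then the densities
$r=d\cQ/d\cP$ and $q=d\rho/d\pi$ exist, and their logarithms have $\rho$-means
$\KL(\cQ\|\cP)$ and $\KL(\rho\|\pi)$. Under $\rho$, the mean of $\er_i(h_i)$
given $P$ is $\er_i(Q_i)$, so these terms cancel and
\[
\E_\rho[a\log U+b\log V]=\er(\cQ)-\eer(\cQ)-\frac a8-\frac{bn}8.
\]
Hence the left side of \eqref{eq:main} minus its right side is exactly
\begin{align}
\E_\rho\Big[a\log\frac{\delta U}{2r}+b\log\frac{\delta V}{2q}\Big]
&\le\frac\delta2\,\E_\rho\Big[a\,\frac Ur+b\,\frac Vq\Big]-(a+b)\notag\\
&\le\frac\delta2\,\E_\pi[aU+bV]-(a+b)\label{eq:chain}\\
&=(a+b)\Big(\frac{\delta Z}2-1\Big)\le0.\notag
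\end{align}
The first inequality is $\log x\le x-1$. The second cancels the densities:
$\E_\rho[V/q]=\E_\pi[V\mathbf 1_{q>0}]$, and
$\E_\rho[U/r]=\E_\pi[U\mathbf 1_{r>0}]$ because $U$ and $r$ depend on the tuple
only through $P$.
\end{proof}

The computation \eqref{eq:chain} explains the shape of the bound. The variable
$U$ involves only the prior, so it is charged only for the density of $\cQ$.
The variable $V$ involves the hypotheses, so it is charged for the density of
the whole tuple. Uniformity in $\cQ$ holds because $\cQ$ does not occur in $Z$.

We let the sample size be part of the task, so that $\bar m$ may be random. One
may instead prescribe $m_1,\dots,m_n$ and give the new task a size drawn
uniformly from this list. The proof is then unchanged, since $\E U\le1$ needs
only independence and $\sum_i\E\er_i(Q_i)=nR(P)$.

The following two sections comment on the proof. Neither is needed for
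Theorem~\ref{thm}.

\subsection{The Confidence Term}
In the original argument, the number $2$ in $\log\frac2\delta$ counts the events
in a union bound. Here it is merely an upper bound on $\E Z$, and any other
upper bound can take its place throughout the proof. If $\bar m$ is not random,
the weights in $Z$ are constants and $\E Z\le1$. In general
$b/(a+b)=1/(1+\sqrt{n\bar m})$, so $\E Z\le1+1/(1+\sqrt n)$. Both occurrences of
$\log\frac2\delta$ in \eqref{eq:main} can therefore be replaced by
\[
\log\frac1\delta\quad\text{for nonrandom $\bar m$},\qquad\text{and by}\qquad
\log\frac1\delta+\frac1{1+\sqrt n}\quad\text{in general}.
\]
For equal sample sizes, \citet{Rothfuss} already state a bound with the still
smaller total confidence term $\frac1{\sqrt n}\log\frac1\delta$.

\subsection{The Role of Hoeffding's Lemma}
One may ask whether a cruder estimate could replace Lemma~\ref{lem}. Within the
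tasks it cannot, because the theorem gives the lemma back.

\begin{proposition}\label{prop}
Fix $m\ge1$ and $c>0$. Suppose that Theorem~\ref{thm}, with $n/8$ replaced by
$cn$, holds in every setting in which all sample sizes equal $m$. Then every
random variable $X\in[0,1]$ with mean $\mu$ satisfies
$\E e^{\lambda(\mu-X)}\le e^{c\lambda^2}$ for $\lambda=1/\sqrt m$.
\end{proposition}

\begin{proof}
Let the environment contain a single task, whose inputs in $[0,1]^N$ have
independent coordinates distributed as $X$. Let $H$ consist of the $N$
coordinate maps and let $\ell(y',y)=y'$, so that every hypothesis has risk
$\mu$. Let $\cP=\cQ$ be the point mass at the uniform prior $P$, and let
$Q_i(h)$ be proportional to $e^{-\sqrt m\,\eer_i(h)}$. Then
$\KL(\cQ\|\cP)=0$, the second divergence in \eqref{eq:main} equals
$\sum_i\KL(Q_i\|P)$, and
\[
F_i:=\sqrt m\,\big(\mu-\eer_i(Q_i)\big)-\KL(Q_i\|P)
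=\log\frac1N\sum_{h\in H}e^{\sqrt m(\mu-\eer_i(h))}.
\]
For $\delta=1/2$, the assumed bound says that
$\frac1n\sum_iF_i\le c+O(1/\sqrt n)$ with probability at least $1/2$. The $F_i$
are bounded and i.i.d., so letting $n\to\infty$ gives $\E F_1\le c$.

The $N$ summands in $F_1$ are i.i.d.\ and lie in $[e^{-\sqrt m},e^{\sqrt m}]$.
By the law of large numbers and bounded convergence, $\E F_1$ tends to
$m\log\E e^{\lambda(\mu-X)}$ as $N\to\infty$. This limit is thus at most $c$.
\end{proof}

For $c=1/8$ the conclusion is Hoeffding's lemma at the scale that we used for
$V$. Taking $X$ to be a fair coin gives $c\ge m\log\cosh\frac1{2\sqrt m}$, which
tends to $1/8$ as $m\to\infty$. So no smaller constant works for all $m$.

\section{Conclusion}
We proved the lifelong learning bound of Pentina and Lampert with its original
assumptions and constants. The amount by which any hyperposterior can violate
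the bound is dominated by one random variable, which Hoeffding's lemma and
Markov's inequality control. The sampling assumptions enter only through
$\E U\le1$ and $\E V\le1$. The same computation therefore applies to other task
environments whenever two such estimates are available.

\appendix
\section{Proof of Lemma~\ref{lem}}\label{app}
For $X\in[0,c]$ let $\psi(\lambda)=\log\E e^{\lambda(\E X-X)}$, so that
$\psi(0)=\psi'(0)=0$. The second derivative $\psi''(\lambda)$ is the variance of
$X$ under its law reweighted by $e^{-\lambda X}$. This is at most $c^2/4$, since
$|X-c/2|\le c/2$. Taylor's theorem gives $\psi(1)\le c^2/8$. By independence,
the expectation in the lemma is a product of factors $e^{\psi_k(1)-c_k^2/8}$,
one for each $X_k$, and each factor is at most $1$. \qed

\end{document}
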